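# WAGE: Exact mFDR Control for Pre-Routed LLM Judging with Sharp Logarithmic Label Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective LLM judging promises that reported verdicts disagree with humans at a rate of at most α. The pre-routing method PACE keeps this promise asymptotically, for stable routers and identically distributed data. We determine, to first order, how many human labels are needed to keep it exactly, when each instance goes to at most one Judge and test instances may be audited. Our procedure, WAGE (Wealth-paced Auditing for Guaranteed Evaluation), controls the marginal false discovery rate (mFDR) at every bounded stopping time, even on adversarial streams.

For i.i.d. data we prove two sharp results without smoothness assumptions. For a batch of size $T$ with smallest local disagreement risk $\ell_{\min}<\alpha$, there is a threshold at $\log T/\mathrm{kl}(\ell_{\min},\alpha)$ labels. With a constant factor fewer, coverage must vanish. With a constant factor more, WAGE attains the coverage of the jointly optimal router and selector. For a stream with at most $\nu\log t$ labels by time $t$, and all but at most one value of $\nu$, the best almost-sure long-run coverage is that of an oracle whose local risks are raised to their KL upper bounds at radius $1/\nu$. Both lower bounds cover procedures that are valid only on i.i.d. data, so validity under distribution shift costs no additional labels at first order.

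## 1 Introduction

LLM Judges are useful because they replace human labels, yet human labels are what make their verdicts trustworthy. Selective evaluation uses a limited number of labels to decide which verdicts to report (Jung et al., 2025; Badshah et al., 2026). If $R$ verdicts are reported and $V$ of them disagree with the human preference, the objective is

$$\mathrm{mFDR}:=\frac{\mathbb E[V]}{\mathbb E[R]}\le\alpha. \tag{1}$$

PACE (Anonymous, 2026) pursues (1) cheaply. It sends each instance to one Judge, estimates local disagreement risks, and pools the verdicts under a shared risk budget. Its bound exceeds $\alpha$ by terms that include $n^{-1/5}$ for $n$ labels, and it requires smooth risks and a stable router. Its authors leave open both streaming distribution shift and the joint optimization of routing for agreement, coverage, and cost. Behind these issues lies a question about the scarcest resource:

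*How many human labels does it take to satisfy (1) exactly, and how much coverage can they buy?*

We answer this question with **WAGE** (**W**ealth-paced **A**uditing for **G**uaranteed **E**valuation), which has three steps. (1) A router assigns each instance to at most one Judge. (2) The verdict is audited by a human with probability inversely proportional to a running wealth. (3) The wealth is updated so that it remains a nonnegative, unbiased estimate of the unused risk budget $\alpha R-V$. This yields (1). Each audit is also a bet, so when the Judges are reliable the wealth grows exponentially in the number of labels, and audits become rare.

Optimality is the harder part. Unbiasedness against an adversary ties the audit probabilities to the sizes of the bets, whereas a procedure designed for i.i.d. data can allocate its labels freely. We show that this restriction loses nothing at first order.

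Our contributions are as follows:

1. **Exact control.** WAGE satisfies (1) at every bounded stopping time on arbitrary streams. Its router may be learned from past data and labels in any way (Theorem 1).
2. **A sharp threshold for batches.** Let $I_0=\mathrm{kl}(\ell_{\min},\alpha)$, with $\ell_{\min}<\alpha$. On $T$ i.i.d. instances, $\nu\log T$ labels buy $T^{\nu I_0+o(1)}$ verdicts if $\nu I_0\le1$, and the full oracle coverage if $\nu I_0>1$ (Theorem 2).
3. **An exact frontier for streams.** On i.i.d. streams, we characterize the optimal trade-off among agreement, almost-sure long-run coverage, Judge cost, and logarithmic label budget, apart from one critical budget (Theorem 3).

The optimality results are asymptotic and compare against procedures that call at most one Judge per instance. Their leading constants have no separate dependence on the number of Judges or the complexity of the router.

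## 2 Related Work

**LLMs as Judges.** Trust or Escalate (Jung et al., 2025) targets a high-probability guarantee from offline calibration. SCOPE (Badshah et al., 2026) states a finite-sample version of (1) from calibration data alone. Proposition 1 shows that such a bound cannot hold for every distribution unless nothing is reported.

Among online methods, Gibbs et al. (2026) update a threshold from audits. Hajihashemi & Shen (2026) route among verifiers on arbitrary streams, with additive slack in their error bounds and audit probabilities bounded away from zero. JASCO (Liu et al., 2026) pools risk across a cascade and proves an asymptotic bound for i.i.d. data, leaving finite-sample control under shift open.

**Statistical risk control.** Our oracle extends the pooled local-FDR rule of Sun & Cai (2007) and Cai & Sun (2009). Controlling mFDR through a nonnegative wealth is the idea of alpha-investing (Foster & Stine, 2008). Tracking undetected defects by sampled inspection goes back at least to Wald & Wolfowitz (1945).

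The closest technical precursor is the importance-weighted betting process with control variates of Xu et al. (2024); see also Shekhar et al. (2023) and Kelly (1956). Our update has the same algebraic form. Xu et al. use the wealth to test a population risk, and optimize a quadratic lower bound on its growth at a fixed labeling fraction. We use the wealth as the risk budget itself, let the labeling fraction vanish, and obtain the exact optimal growth per label.

**Information bounds.** Our lower bounds use change of measure as in Lai & Robbins (1985). The inflated risk below is the KL-UCB index (Garivier & Cappé, 2011), and its betting representation is related to the duality of Honda & Takemura (2010). Equal divergence across strata also arises in half-space identification for i.i.d. bandits (Juneja & Krishnasamy, 2019). To our knowledge, the label threshold and the frontier for (1) are new.

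## 3 Preliminaries

An instance is $\omega=(X,(C^{(g)},D^{(g)})_{g\in[M]})$. Here $X$, in a standard Borel space, is the information available to the router. Judge $g$ has price $b_g\ge0$, confidence $C^{(g)}\in[0,1]$, and disagreement indicator $D^{(g)}\in\{0,1\}$. Every law $P$ of $\omega$ is allowed. Each arises from a pairwise task in which the human preference is uniform and independent of $\omega$. We fix $\alpha\in(0,1)$ and a Judge budget $b>0$ per instance.

In round $t$, a procedure observes $X_t$ and chooses $G_t\in\{0,\dots,M\}$. The choice $0$ means abstaining at price $b_0=0$. Otherwise the procedure observes $Z_t=(X_t,G_t,C_t^{(G_t)})$. It may then audit ($A_t=1$), which reveals $D_t=D_t^{(G_t)}$, and it may report ($R_t=1$). It observes nothing else. Write

$$R(t)=\sum_{s\le t}R_s,\quad V(t)=\sum_{s\le t}R_sD_s,\quad N(t)=\sum_{s\le t}A_s,\quad B(t)=\sum_{s\le t}b_{G_s}.$$

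On an *arbitrary stream*, $\omega_t$ may depend on the entire history, but not on the procedure's random draws in round $t$.

A *policy* $\pi=(\rho,r)$ consists of routing probabilities $\rho(g\mid x)$ and a reporting probability $r(z)$, with $r=0$ when $g=0$. Under $P$, its coverage is $\mathbb E_\pi r$ and its cost is $\mathbb E_\pi b_G$. The local FDR is

$$\ell(x,g,c)=P(D^{(g)}=1\mid X=x,\ C^{(g)}=c).$$

## 4 Method

### 4.1 Pre-Routing with an Audit Plan

A *plan* $\theta=(\rho,r,q,\lambda)$ adds two functions to a policy: a provisional risk $q(z)\in[0,1]$ and a stake $\lambda(z)>0$. It has *level* $k\ge2$ if, everywhere,

$$1/k\le\lambda\le k,\qquad 1-\lambda(1-q)\ge1/k.$$

Put $F=1+\lambda(q-D)$. The *margin* of the plan at rate $J\ge0$ is

$$H_J(\theta)=\mathbb E_\pi\left[r\left\{\alpha-q+\frac{\log F-J}{\lambda}\right\}\right]. \tag{2}$$

Proposition 2 shows that a sufficient margin lets the log-wealth grow by at least $J$ per label.

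### 4.2 Wealth-Paced Auditing

Wealth starts at zero. An *exploration round* calls a Judge and audits its verdict. The first time such an audit finds agreement, that verdict is reported and the wealth is set to $\alpha$. All other exploration rounds, and all skipped rounds, report nothing and leave the wealth unchanged.

Once the wealth is positive, a *plan round* at level $k$ sets $\overline W_t=\max\{W_{t-1},16k^3\}$ and routes by $\rho$. With all functions evaluated at $Z_t$, it independently draws

$$R_t\sim\mathrm{Bernoulli}\left(\frac{rW_{t-1}}{\overline W_t}\right),\qquad A_t\sim\mathrm{Bernoulli}\left(\frac{r}{\lambda\overline W_t}\right),$$

and updates

$$W_t=W_{t-1}\left[1+\frac{r(\alpha-q)}{\overline W_t}+A_t\lambda(q-D_t)\right]. \tag{3}$$

The level conditions make both probabilities at most one and the bracket positive. When $W_{t-1}\ge16k^3$, routing and reporting follow the policy exactly.

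### 4.3 Plan Selection

WAGE learns its plans from a vanishing fraction of its labels. On a batch, it first runs the plan with the fastest estimated growth, and then switches to the plan with the largest estimated coverage. On a stream, it periodically selects the plan with the largest estimated coverage among those that grow fast enough for the label budget. Appendix A specifies both versions. Neither knows $P$, and both obey their label and cost budgets on every stream.

## 5 Theoretical Analysis

Section 5.1 defines the benchmarks. Section 5.2 establishes validity, and Section 5.3 analyzes plans and routing. Sections 5.4 and 5.5 give the two optimality theorems. All proofs are in Appendix B.

### 5.1 Benchmarks and Competing Procedures

Let $\mathrm{kl}(p,q)$ be the Bernoulli KL divergence, in natural logarithms. Define the *inflated risk*

$$U_I(\ell)=\max\{q\in[\ell,1]:\mathrm{kl}(\ell,q)\le I\}$$

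and the corresponding pooled oracle

$$\Phi(b,I)=\sup_\pi\left\{\mathbb E_\pi r:\ \mathbb E_\pi b_G\le b,\ \ \mathbb E_\pi\big[r\{U_I(\ell)-\alpha\}\big]\le0\right\}. \tag{4}$$

Thus $\Phi(b,0)$ is the coverage of the jointly optimal router and selector when $P$ is known. Also define

$$\ell_{\min}=\min_g\operatorname{ess\,inf}\ell(X,g,C^{(g)}),\qquad I_0=\mathrm{kl}(\min\{\ell_{\min},\alpha\},\alpha).$$

Our lower bounds allow competitors a fixed slack $\delta\ge0$.

- A batch procedure is *$\delta$-valid* if $\mathbb EV(T)\le\alpha\mathbb ER(T)+\delta$ under every i.i.d. law. It may work in any order, delay its reports, and spend labels on finitely many extra calibration instances. It still calls at most one Judge per instance. This includes the data protocol of PACE.
- A streaming procedure is *$\delta$-valid* if the same inequality holds under every i.i.d. law at every bounded stopping time of its transcript.

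### 5.2 Exact mFDR Control

Exact control cannot be obtained from a separate calibration set alone.

**Proposition 1 (Calibration alone is insufficient).** *Suppose a $0$-valid batch procedure never reports an instance whose label it requested. Then $R(T)=0$ almost surely under every i.i.d. law.*

WAGE avoids this obstruction by starting from one verified verdict.

**Theorem 1 (Exact mFDR control).** *In Section 4.2, let the round types, plans, and levels be chosen from the past in any way. On every stream and for every bounded stopping time $\tau$,*

$$\mathbb EV(\tau)\le\alpha\,\mathbb ER(\tau).$$

### 5.3 Wealth Growth and Optimal Routing

The next bound is non-asymptotic and allows the distribution to drift.

**Proposition 2 (Growth per label).** *Run a level-$k$ plan from wealth $W_0>0$, counting rounds and labels from its start. Let $0<J\le k$. Suppose $H_J\ge1/k$ in each round, under the conditional law of that round's instance. With probability at least $1-e^{-k}$, simultaneously for all $t$,*

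$$\log\frac{W_t}{W_0}\ \ge\ JN(t)+\sum_{s\le t}\frac1{2k\overline W_s}-20k^5. \tag{5}$$

*Rounds may be skipped on the basis of the past, and are then omitted from the sum. If $W_0=\alpha$, then also $\mathbb EN(t)\le\log(1+t)/J$.*

Lagrange duality describes the routers that solve (4).

**Proposition 3 (Jointly optimal routing).** *For $I\ge0$ with $I\ne I_0$, there are $a,\mu\ge0$ such that*

$$\Phi(b,I)=\mu b+\mathbb E\max_{0\le g\le M}v_g(X),$$

*where $v_0=0$ and*

$$v_g(x)=\mathbb E\left[\big(1-a\{U_I(\ell(X,g,C^{(g)}))-\alpha\}\big)_+\,\middle|\,X=x\right]-\mu b_g.$$

*Any optimal policy almost surely routes to a maximizer of $v_g(X)$.*

### 5.4 The Label Threshold for a Batch

**Theorem 2 (Sharp threshold).** *Fix $P$ and $\nu>0$. Consider $T\to\infty$ i.i.d. instances, with at most $\nu\log T$ labels and Judge spending at most $bT$.*

*(i) For every sequence of $\delta$-valid procedures and every $\beta>\nu I_0$,*

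$$\Pr\{R(T)\ge T^\beta\}\to0.$$

*If $I_0>0$, then also $\mathbb ER(T)\le T\Phi(b,0)+O(\log T)$.*

*(ii) If $0<\nu I_0\le1$, batch WAGE satisfies $\log R(T)/\log T\to\nu I_0$ in probability.*

*(iii) If $\nu I_0>1$, batch WAGE satisfies $R(T)/T\ge\Phi(b,0)-o_P(1)$.*

At first order, any positive coverage therefore requires as many labels as the full oracle coverage. The threshold depends only on the most reliable verdicts. They generate the wealth that supports the rest of the pool.

### 5.5 The Frontier for a Stream

With no known horizon, a procedure must earn wealth while it maintains its coverage. The whole distribution of local risks then matters.

**Theorem 3 (Agreement–coverage–cost–label frontier).** *Fix $P$ and $\nu>0$ with $1/\nu\ne I_0$. Require $N(t)\le\nu\log t$ and $B(t)\le bt$ for all $t$.*

*(i) On any stream that is i.i.d. with law $P$ from some fixed round onward, streaming WAGE satisfies*

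$$\liminf_{t\to\infty}R(t)/t\ge\Phi(b,1/\nu)\quad\text{almost surely}.$$

*(ii) On the i.i.d. stream with law $P$, every $\delta$-valid streaming procedure satisfies*

$$\liminf_{t\to\infty}R(t)/t\le\Phi(b,1/\nu)\quad\text{almost surely}.$$

*(iii) Suppose the procedure in (ii) remains $\delta$-valid on streams that switch once from one i.i.d. law to another. If $\Pr\{R(t)\ge\kappa t\}\to1$ under $P$, then $\kappa\le\Phi(b,1/\nu)$.*

The bounds meet because one function plays two roles. In the lower bound, $q\approx U_{1/\nu}(\ell)$ is the worst risk function that the labels cannot exclude. In WAGE, the same $q$ is the provisional risk. With stake $\lambda=(q-\ell)/\{q(1-q)\}$, the factor $F$ is exactly the likelihood ratio of $\ell$ against $q$.

### 5.6 An Example

Let $\alpha=0.15$. Suppose one affordable Judge has two equally likely confidence levels, with risks $0.03$ and $0.23$. Their pooled risk is $0.13$, so the oracle reports everything.

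For a batch, $I_0\approx0.080$. The threshold is $\nu\approx12.5$, or asymptotically about 29 more labels for each tenfold increase in batch size. For a stream, full coverage requires $U_{1/\nu}(0.03)+U_{1/\nu}(0.23)\le0.30$, so $\nu$ must be at least about 490. Intermediate budgets give the partial coverage in (4).

## 6 Limitations

WAGE needs labels on instances that it chooses during evaluation, which PACE does not. Like PACE, it controls a ratio of expectations, and it does not bound the realized disagreement proportion with high probability. Under unrestricted shift it remains valid but may report little.

Theorem 3 excludes $1/\nu=I_0$, and it does not bound the expected coverage of procedures whose coverage keeps fluctuating. The lower bounds do not cover cascades. Finally, the plan search in Appendix A is built to work for every distribution. Its lower-order label costs are impractically large, and its convergence is not uniform in $P$. Theorem 1 and Proposition 2 also apply to plans fitted by practical methods, but we report no experiments.

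## 7 Conclusion

With one Judge call per instance and access to audits, mFDR can be controlled exactly on arbitrary streams. On i.i.d. data, the label requirement is logarithmic. For a batch, its constant is set by the most reliable verdicts. For a stream, the attainable coverage is given by the pooled oracle with KL-inflated risks. One wealth update attains both limits.

## A WAGE Procedure

**Library.** Fix countable algebras that generate the Borel sets of the spaces of $X$ and $Z$. Enumerate all plans whose components are rational-valued simple functions over these algebras, with $\lambda>0$ and $\lambda(1-q)<1$. Each has level $k$ for all large $k$. Let $\Theta_k$ consist of the level-$k$ plans among the first $k$.

**Exploration at level $k$.** For each Judge, use $k^8$ exploration rounds. Estimate any expectation $\mathbb E_\pi f(Z,D)$ by averaging $\rho(g\mid X)f(Z,D)$ over Judge $g$'s sample and summing over $g\in[M]$.

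A plan in $\Theta_k$ *passes at $J$* if its estimated margin $\widehat H_J$ is at least $2/k$ and its estimated cost is at most $b-2/k$. Among the plans passing at $I+1/k$, let $\widehat\theta_k(I)$ have the largest estimated coverage.

If $D=1$, the integrand in (2) is at most $r(\alpha-1)\le0$, since $\log F\le F-1$. So if any plan passes, some explored verdict was correct, and the wealth is positive.

**Batch WAGE.** Set $k=\lfloor\log\log T\rfloor$ and $w^\star=T/\log^2T$. Abstain throughout if $k<2$.

1. Explore at level $k$. Let $\widehat J$ be the largest multiple of $1/k$ in $(0,k]$ at which some plan passes.
2. Run a plan that passes at $\widehat J$ until the wealth reaches $w^\star$.
3. Run $\widehat\theta_k(0)$ on the remaining instances.

**Streaming WAGE.** Set $I=1/\nu$. Epoch $k$ consists of the rounds with $2^k\le\log t<2^{k+1}$. In each epoch with $k\ge I+2$, explore afresh at level $k$ and then run $\widehat\theta_k(I)$. Skip all earlier rounds.

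**Budgets.** A round is *blocked*, and skipped, if one more label or one call to the most expensive Judge would exceed the applicable budget. If an exploration is interrupted, or a required plan does not exist, skip the rest of that batch or epoch.

## B Detailed Proofs for the Theoretical Analysis

### B.1 Notation

Let $\mathcal F_t$ contain all instances and random draws through round $t$. The *transcript* contains only the procedure's observations and random draws. We choose a version of $\ell$ with $\ell\ge\ell_{\min}$ everywhere. Asymptotic constants may depend on the fixed problem parameters and, in almost-sure statements, on the sample path.

We use two standard facts. By Ville's inequality, a nonnegative supermartingale starting at one ever exceeds $x$ with probability at most $1/x$. By Azuma's inequality and Borel–Cantelli, a martingale with uniformly bounded increments is almost surely $O(t^{2/3})$. The maximal form of Azuma's inequality gives the same bound over $t\le T$ with probability tending to one.

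### B.2 Lemmas

Lemma 1 is the accounting identity. Lemmas 2–4 construct and learn good plans. Lemma 5 underlies the lower bounds.

**Lemma 1 (Accounting).** *On every stream, $W_t+V(t)-\alpha R(t)$ is a mean-zero martingale. In particular, $\mathbb EW_t\le\alpha t$, and for $x,y>0$,*

$$\Pr\{\exists t\le T:\ W_t\ge x,\ R(t)\le y\}\le\alpha(y+1)/x. \tag{6}$$

*Proof.* In a plan round, condition on $\mathcal F_{t-1}$, $\omega_t$, and $G_t$. By (3), the expected change in wealth is

$$\frac{W_{t-1}}{\overline W_t}\{r(\alpha-q)+r(q-D_t)\}=\frac{rW_{t-1}}{\overline W_t}(\alpha-D_t).$$

This is also the conditional expectation of $R_t(\alpha-D_t)$. In the round that creates the initial wealth, both quantities equal $\alpha$. In every other round, both vanish. Integrability follows inductively from $W_t\ge0$.

Optional stopping gives $\mathbb EW_\tau\le\alpha\mathbb ER(\tau)$ for bounded $\tau$. For (6), stop when $W_t\ge x$, $R(t)>y$, or $t=T$, and apply Markov's inequality. □

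**Lemma 2 (The critical radius).** *If $0\le I<I_0$, some policy satisfies both constraints in (4) strictly. If $I>I_0$, there is $\alpha'\in(\alpha,1)$ such that $\mathrm{kl}(\ell,\max\{\ell,\alpha'\})\le I$ everywhere, and hence $U_I(\ell)\ge\alpha'$.*

*Proof.* If $I<I_0$, choose $\ell_1\in(\ell_{\min},\alpha)$ with $\mathrm{kl}(\ell_1,\alpha)>I$. Then $U_I(\ell)<\alpha$ whenever $\ell\le\ell_1$. For some Judge, this event has positive probability. Call that Judge with a small positive probability, and report only on this event.

If $I>I_0$, choose $\alpha'>\alpha$ with $\mathrm{kl}(\min\{\ell_{\min},\alpha\},\alpha')\le I$. The claim follows because $\mathrm{kl}(\cdot,\alpha')$ decreases on $[0,\alpha']$. □

**Lemma 3 (Plans approach the frontier).** *For $0\le I<I_0$ and $\varepsilon>0$, some library plan has $H_I>0$, cost below $b$, and coverage above $\Phi(b,I)-\varepsilon$.*

*Proof.* The three expectations in (4) are linear in $(\rho,\rho r)$, so policies can be mixed. Mix a nearly optimal policy with a small amount of the policy from Lemma 2. This gives a policy with cost below $b$, coverage above $\Phi(b,I)-\varepsilon$, and

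$$\mathbb E_\pi[r\{\alpha-U_I(\ell)\}]=2\eta>0.$$

For $q\in[0,1]$ and $\lambda>0$ with $\lambda(1-q)<1$, define

$$f_\ell(q,\lambda)=q+\frac{I-\mathbb E_{D\sim\mathrm{Bernoulli}(\ell)}\log\{1+\lambda(q-D)\}}{\lambda}.$$

We claim that for each $\ell\in[0,1]$, some rational pair satisfies $f_\ell(q,\lambda)<U_I(\ell)+\eta$.

If $\ell=1$, take $q=1$ and $\lambda$ large. If $\ell<1$, take $q<1$ slightly above $U_I(\ell)$ and $\lambda=(q-\ell)/\{q(1-q)\}$. Then $F=\ell/q$ when $D=1$, and $F=(1-\ell)/(1-q)$ when $D=0$. Thus $\mathbb E\log F=\mathrm{kl}(\ell,q)>I$, and $f_\ell(q,\lambda)<q$. Slightly decreasing $\lambda$ ensures $\lambda(1-q)<1$ even when $\ell=0$. By continuity, the pair can be taken rational. This proves the claim.

Enumerate the admissible rational pairs, and assign to each $z$ the first that works for $\ell(z)$. This assignment is measurable. Let $E_j$ be the set where its index is at most $j$. Outside $E_j$, set $r=0$ and use the first pair. The resulting plan satisfies

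$$H_I\ge\mathbb E_\pi\big[r\mathbf 1_{E_j}\{\alpha-U_I(\ell)-\eta\}\big]\longrightarrow\eta.$$

So all three strict inequalities hold for large $j$, and $(q,\lambda)$ takes finitely many values.

Finally, measurable sets can be approximated in probability by sets in a generating algebra, simultaneously under the $M$ Judges' laws. Approximate $\rho$ and $r$ in $L^1$ by library functions. Approximate $(q,\lambda)$ in probability while keeping the same finite set of values. All integrands remain uniformly bounded, so the strict inequalities persist. □

**Lemma 4 (Plan selection).** *On i.i.d. data and for large $k$, a level-$k$ exploration has the following properties, outside an event of probability at most $8Mk\exp\{-k^2/(18M^2)\}$.*

*(a) Every plan passing at any $J\in[0,k]$ has $H_J\ge1/k$ and cost at most $b-1/k$.*

*(b) For each fixed $I\in[0,I_0)$, the plan $\widehat\theta_k(I)$ exists for large $k$. Its coverage is at least $\Phi(b,I)-o(1)$, with a deterministic $o(1)$.*

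*Proof.* The integrands for coverage, cost, $H_0$, and $H_k$ are bounded in absolute value by $3k^2$ for large $k$. By Hoeffding's inequality, one Judge's average has error above $1/(Mk)$ with probability at most $2\exp\{-k^2/(18M^2)\}$. Take a union bound over four quantities, $k$ plans, and $M$ Judges. Outside the stated event, every estimate has error at most $1/k$. This extends to all $J\in[0,k]$ because $H_J$ is affine in $J$, which proves (a).

Fix a plan from Lemma 3. Its margin $H_{I+1/k}$ tends to $H_I>0$, so it belongs to $\Theta_k$ and passes for all large $k$. The selected plan's coverage is therefore at least $\Phi(b,I)-\varepsilon-2/k$. Since $\varepsilon$ is arbitrary, (b) follows. □

We call an exploration *accurate* when it falls outside this exceptional event.

**Lemma 5 (Change of measure).** *Let $\varepsilon\in(0,1)$, and suppose $q(z)$ satisfies*

$$q\ge\ell,\qquad1-q\ge\varepsilon(1-\ell),\qquad\mathrm{kl}(\ell,q)\le I.$$

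*Let $Q$ have the same features and confidences as $P$, with the $D^{(g)}$ conditionally independent and Bernoulli with means $q(X,g,C^{(g)})$.*

*Consider finitely many independent instances. Under $\Pr_P$, all have law $P$. Under $\Pr_Q$, a fixed subset instead has law $Q$. Let $N$ count the labels requested on that subset. Then $\Pr_P\ll\Pr_Q$ on transcripts, and for every transcript event $E$, every $n\ge1$, and every $\zeta>0$,*

$$\Pr_P(E,\ N\le n)\le e^{(I+\zeta)n}\Pr_Q(E)+\frac{1+\log^2(1/\varepsilon)}{\zeta^2n}. \tag{7}$$

*Proof.* At most one Judge is called per instance. Hence each newly observed feature or confidence has the same conditional law under both measures. A label on the subset is conditionally Bernoulli with mean $\ell(Z)$ or $q(Z)$, respectively. The conditions on $q$ give absolute continuity, and the transcript log-likelihood ratio is a sum over these labels.

Under $\Pr_P$, each summand has conditional mean at most $I$. It lies in $[\log\ell,0]$ when $D=1$, and in $[0,\log(1/\varepsilon)]$ when $D=0$. Since $\ell\log^2\ell\le1$, its conditional second moment is at most $1+\log^2(1/\varepsilon)$.

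Stop the sum after $\lfloor n\rfloor$ labels. Chebyshev's inequality for its martingale part bounds the probability that it exceeds $(I+\zeta)n$ by the last term of (7). On the rest of $E\cap\{N\le n\}$, the likelihood ratio is at most $e^{(I+\zeta)n}$. □

### B.3 Proofs of Proposition 1 and Theorem 1

For Proposition 1, fix $P$ and $\alpha'\in(\alpha,1)$. Form $Q$ as in Lemma 5, with $q=\max\{\ell,\alpha'\}$ on all instances. Given the transcript, every unlabeled verdict is wrong under $Q$ with probability at least $\alpha'$. Therefore

$$0\ge\mathbb E_Q[V(T)-\alpha R(T)]\ge(\alpha'-\alpha)\mathbb E_QR(T).$$

So $R(T)=0$ almost surely under $Q$, and by absolute continuity also under $P$. □

For Theorem 1, Lemma 1 and optional stopping give $\alpha\mathbb ER(\tau)-\mathbb EV(\tau)=\mathbb EW_\tau\ge0$. □

### B.4 Proof of Proposition 2

Fix a plan round and condition on the past. Write $w=\overline W_t\ge16k^3$ and $u=r(\alpha-q)$, so that $|u|\le1$. Put

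$$\xi_t=\log(W_t/W_{t-1})-JA_t.$$

If $A_t=0$, then $\xi_t=\log(1+u/w)\ge u/w-1/w^2$, and $|\xi_t|\le2/w$.

If $A_t=1$, then $\xi_t=\log(F+u/w)-J$. Both $F$ and $F+u/w$ lie in $[1/(2k),2k]$. Hence $\xi_t\ge\log F-J-2k/w$, and $|\xi_t|\le2k$.

In both cases,

$$\xi_t\ge\frac uw-\frac1{w^2}+A_t\left(\log F-J-\frac{3k}w\right).$$

Given $(Z_t,D_t)$, the audit probability is $r/(\lambda w)\le k/w$. Consequently,

$$\mathbb E\xi_t\ge\frac{H_J}w-\frac{4k^2}{w^2}\ge\frac3{4kw},\qquad
\mathbb E\xi_t^2\le\frac4{w^2}+\frac{4k^3}w\le\frac{5k^3}w.$$

Take $\gamma=1/(20k^4)$. Using $e^{-y}\le1-y+y^2$ for $|y|\le1$, we obtain

$$\mathbb Ee^{-\gamma\xi_t}\le1-\frac{3\gamma}{4kw}+\frac{\gamma}{4kw}\le e^{-\gamma/(2kw)}.$$

Thus $\exp\{-\gamma\sum_{s\le t}(\xi_s-1/(2k\overline W_s))\}$ is a nonnegative supermartingale. Ville's inequality at height $e^k$ gives (5).

If $W_0=\alpha$, the calculation in Lemma 1 gives $\mathbb EW_t\le\alpha(1+t)$. Since each $\xi_s$ has nonnegative mean, Jensen's inequality yields $J\mathbb EN(t)\le\mathbb E\log(W_t/\alpha)\le\log(1+t)$. □

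### B.5 Proof of Proposition 3

The set of triples of expectations in (4) is bounded and convex. If $I<I_0$, Lemma 2 supplies a strictly feasible point. Lagrange duality then gives $a,\mu\ge0$ with

$$\Phi(b,I)=\mu b+\sup_\pi\mathbb E_\pi\big[r(1-a\{U_I(\ell)-\alpha\})-\mu b_G\big],$$

and any optimal policy attains this supremum. Maximize pointwise, first over $r$ and then over $\rho$.

If $I>I_0$, Lemma 2 gives $\Phi(b,I)=0$. Take $\mu=0$ and $a=1/(\alpha'-\alpha)$, so that every $v_g$ vanishes. □

We record a consequence for the lower bounds. Put $h(z)=(1-a\{U_I(\ell(z))-\alpha\})_+-\mu b_g$, with $h=0$ when $g=0$. Any procedure satisfies

$$R_t-aR_t\{U_I(\ell(Z_t))-\alpha\}-\mu b_{G_t}\le h(Z_t). \tag{8}$$

On i.i.d. data, the mean of $h(Z_t)$ given $X_t$ and everything observed before the Judge is called is $v_{G_t}(X_t)\le\max_gv_g(X_t)$.

### B.6 Proof of Theorem 2

**Part (i).** Let $n=\nu\log T$. Choose $I>I_0$ and $\zeta>0$ with $\nu(I+\zeta)<\beta$. Take $\alpha'$ from Lemma 2 and put $q=\max\{\ell,\alpha'\}$. Lemma 5 applies with $\varepsilon=1-\alpha'$, with the law changed on all instances.

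At most $n$ reported verdicts are labeled. Given the transcript, each of the others is wrong under $Q$ with probability at least $\alpha'$. Hence

$$\delta\ge\mathbb E_Q[V(T)-\alpha R(T)]\ge(\alpha'-\alpha)\mathbb E_QR(T)-n.$$

Markov's inequality and (7) now give

$$\Pr_P\{R(T)\ge T^\beta\}\le O(T^{\nu(I+\zeta)-\beta}\log T)+O(1/\log T)\to0.$$

Under $P$, the same conditioning gives $\mathbb E\sum_tR_t\{\ell(Z_t)-\alpha\}\le\delta+n$. If $I_0>0$, sum (8) at $I=0$ and use $B(T)\le bT$. This yields $\mathbb ER(T)\le T\Phi(b,0)+a(\delta+n)$.

**A common event for parts (ii) and (iii).** Exploration uses $Mk^8=o(\log T)$ rounds, so it is completed for large $T$. With probability tending to one:

- the exploration is accurate;
- inequality (5) holds throughout Step 2, and throughout Step 3 if it is reached;
- $\max_{t\le T}W_t\le T\log T$, by (6);
- spending and report counts stay within $T^{2/3}$ of the sums of their conditional means.

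Work on this event. Spending is at most $(b-1/k)T+O(k^8)+T^{2/3}$, so the cost budget never blocks a round. For each fixed $I\in(0,I_0)$, Lemma 4 gives a plan passing at $I+1/k$. Margins decrease in $J$, so $\widehat J\ge I$ for large $T$.

Let Step 2 use $N_2$ labels and $T_2$ unblocked rounds. In these rounds $\overline W_t\le w^\star$. Since $\log\log T=O(k)$, inequality (5) gives

$$IN_2+\frac{T_2}{2kw^\star}\le\log T+O(k^5). \tag{9}$$

Thus $T_2=O(kT/\log T)=o(T)$. Within $o(T)$ rounds, Step 2 either reaches $w^\star$ or exhausts the label budget.

**Part (ii).** If the labels are exhausted in Step 2, then $N_2=(\nu-o(1))\log T$, and (5) gives wealth at least $T^{\nu I-o(1)}$. Otherwise the wealth reaches $w^\star$, and the same lower bound holds because $\nu I<1$.

For any $0<\beta<\nu I$, inequality (6) then implies $\Pr\{R(T)\le T^\beta\}\to0$. Let $I\uparrow I_0$, and combine this with part (i) and Theorem 1.

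**Part (iii).** Choose $I\in(1/\nu,I_0)$. By (9), $N_2\le(1+o(1))\log T/I$. If Step 3 uses $N_3$ labels, then (5) with $J=1/k$ gives

$$N_3/k\le\log(T\log T/w^\star)+20k^5=O(k^5).$$

The total number of labels is therefore below $\nu\log T-1$, and no round is blocked.

Step 3 starts after $o(T)$ rounds. By (5), its wealth stays above $w^\star e^{-20k^5}\ge16k^3$. It therefore follows the policy of $\widehat\theta_k(0)$ exactly, and Lemma 4(b) gives $R(T)/T\ge\Phi(b,0)-o(1)$. □

### B.7 Proof of Theorem 3

Write $I=1/\nu$ and $\Phi=\Phi(b,I)$.

**Part (i).** If $I>I_0$, then $\Phi=0$. Assume $I<I_0$. By Borel–Cantelli, the following hold almost surely in all sufficiently late epochs $k$.

(a) The exploration, if completed, is accurate. This follows from Lemma 4.

(b) If a plan is run, (5) holds throughout the epoch with $J=I+1/k$.

(c) $\log W_t\le\log t+O(k)$. Indeed, (6) gives $\Pr\{\max_{t\le2^j}W_t\ge j^22^j\}=O(j^{-2})$.

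(d) $\sum_{t\in\text{epoch }k}\overline W_t/t^2\le k^22^k$. The sum has mean $O(2^k)$ by Lemma 1, so Markov's inequality gives failure probability $O(k^{-2})$.

*The budgets eventually stop blocking.* Let $N'(t)$ count audits in plan rounds of these late epochs. Let $\Gamma(t)$ sum $1/(2j\overline W_s)$ over the same rounds $s\le t$, where $j$ is the epoch of $s$. Both are zero while the wealth is zero. Once it is positive, summing (b) over epochs gives, for $t$ in epoch $k$,

$$(I+1/k)N'(t)+\Gamma(t)\le\log W_t+O(k^6). \tag{10}$$

Exploration has used $O(k^9)$ labels. By (c),

$$N(t)\le\frac{\log t}{I+1/k}+O(k^9)\le\nu\log t-\Omega(2^k/k).$$

By (a) and martingale concentration,

$$B(t)\le(b-1/k)t+O(k^9)+O(t^{2/3})\le bt-\Omega(t/k).$$

So only finitely many rounds are blocked. By Lemma 4(b), every sufficiently late epoch runs a plan in all rounds after its exploration.

*Reporting is eventually unrestricted.* Over the plan rounds of epoch $k-1$, we have $\sum1/s=\Omega(2^k)$. Cauchy–Schwarz and (d) give

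$$\sum\frac1{\overline W_s}\ge\frac{(\sum1/s)^2}{\sum\overline W_s/s^2}=\Omega(2^k/k^2).$$

Thus $\Gamma(t)=\Omega(2^k/k^3)$ throughout epoch $k$. By (10), the wealth exceeds $16k^3$ throughout all late epochs.

WAGE then follows the selected policies exactly. Their coverage is at least $\Phi-o(1)$, and exploration occupies $o(t)$ of the first $t$ rounds. Martingale concentration gives $\liminf R(t)/t\ge\Phi$.

**A common construction for parts (ii) and (iii).** Take $a,\mu$ from Proposition 3. We have $\mathbb E[h(Z_t)\mid\mathcal F_{t-1}]\le\Phi-\mu b$. Sum (8), and use $B(t)\le bt$ and martingale concentration. Almost surely under $P$,

$$a\sum_{s\le t}R_s\{U_I(\ell(Z_s))-\alpha\}\ge R(t)-\Phi t-o(t).$$

Fix $\eta>0$, and choose $\varepsilon\in(0,1)$ with $a\varepsilon<\eta$. Define

$$q=(1-\varepsilon)U_I(\ell)+\varepsilon\ell,\qquad
S(t)=\sum_{s\le t}R_s\{A_sD_s+(1-A_s)q(Z_s)-\alpha\}.$$

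The process $S$ is a function of the transcript, and its increments are bounded by one. Since $q\ge U_I(\ell)-\varepsilon$ and $N(t)=o(t)$,

$$aS(t)\ge R(t)-\Phi t-a\varepsilon t-o(t).$$

Put $\sigma=\eta/(1+a)$. Almost surely under $P$, for all large $t$,

$$R(t)\ge(\Phi+2\eta)t\quad\Longrightarrow\quad S(t)\ge\sigma t. \tag{11}$$

By convexity, $\mathrm{kl}(\ell,q)\le(1-\varepsilon)I$. Also $1-q\ge\varepsilon(1-\ell)$. Let $Q$ be the law in Lemma 5, and take $\zeta=\varepsilon I/2$. Then (7) becomes

$$\Pr_P(E,\ N\le n)\le e^{(1-\varepsilon/2)In}\Pr_Q(E)+O(1/n). \tag{12}$$

In any round drawn from $Q$, the increments of $V-\alpha R$ and $S$ differ by $R_t(1-A_t)\{D_t-q(Z_t)\}$. This has conditional mean zero, because $R_t(1-A_t)$ is determined without observing $D_t$.

**Part (ii).** Suppose that, for some $\eta>0$, we have $\liminf R(t)/t>\Phi+2\eta$ with positive probability. By (11), there is a constant $K>0$ such that the events

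$$E_T=\{S(t)\ge\sigma t-K\text{ for all }t\le T\}$$

have $P$-probability bounded away from zero.

Let $\tau$ be the first time that $S(t)<-K$, truncated at $T$. Validity under the i.i.d. law $Q$ and optional stopping give $\mathbb E_QS(\tau)\le\delta$. The variable $S(\tau)+K+1$ is nonnegative, and it is at least $\sigma T$ on $E_T$. Hence

$$\Pr_Q(E_T)\le\frac{\delta+K+1}{\sigma T}.$$

Applying (12) with $n=\nu\log T$ gives $\Pr_P(E_T)=O(T^{-\varepsilon/2})+O(1/\log T)\to0$, a contradiction.

**Part (iii).** Suppose $\kappa>\Phi+2\eta$ for some $\eta>0$. Fix a large integer $L$, and set

$$E'_j=\{S(t)\ge\sigma t\text{ for all }L^j\le t\le L^{j+1}\}.$$

Since $R(t)$ is nondecreasing, applying the hypothesis on a fine geometric grid of bounded size shows that $R(t)\ge(\Phi+2\eta)t$ throughout this window with probability tending to one. By (11), $\Pr_P(E'_j)\to1$.

Let $N_j$ count the labels in $(L^j,L^{j+1}]$. The label budget implies $\mathbb E_PN_j\le(1+\varepsilon/4)\nu\log L$ for infinitely many $j$. For those $j$ and $n=(1+\varepsilon/2)\nu\log L$, Markov's inequality gives $\Pr_P(N_j\le n)\ge\varepsilon/6$. Therefore

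$$\limsup_{j\to\infty}\Pr_P(E'_j,\ N_j\le n)\ge\varepsilon/6. \tag{13}$$

Let $Q_j$ be the stream that follows $P$ through round $L^j$ and $Q$ afterwards. Let $\tau$ be the first $t>L^j$ with $S(t)-S(L^j)<-L^j$, truncated at $L^{j+1}$. Since $V(L^j)-\alpha R(L^j)\ge-L^j$, validity gives

$$\mathbb E_{Q_j}[S(\tau)-S(L^j)]\le\delta+L^j.$$

The variable $S(\tau)-S(L^j)+L^j+1$ is nonnegative. Since $S(L^j)\le L^j$, it is at least $\sigma L^{j+1}$ on $E'_j$. Thus $\Pr_{Q_j}(E'_j)\le(\delta+3)/(\sigma L)$.

Apply (12), changing the law only after round $L^j$. Uniformly in $j$,

$$\Pr_P(E'_j,\ N_j\le n)\le O(L^{-\varepsilon^2/4})+O(1/\log L).$$

For large $L$, this contradicts (13). □
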